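# Modular Hashing Has the Optimal Bias Exponent among Hamming-Type Distance Hashes in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Secure modular hashing lets a third party estimate the distance between two private signals from their hashes. Jimenez and Raj showed that the expected Lee distance between the hashes saturates at a level $S$, and equals the Euclidean distance on $[0,T]$ up to a bias $\epsilon T$, where $\epsilon=\exp(-4S^2/(\pi T^2))$.

We prove that the constant $4/\pi$ is optimal, as $\epsilon\to0$ in dimension $N\gg\ln(1/\epsilon)$, among random hashes of any length compared by a Hamming, Lee or other $\ell_1$ distance. If $N\ge\ln^3(1/\epsilon)$, the bias can be reduced by at most a factor polynomial in $S/T$. If such a hash attains the constant and its expected distance depends only on the signal distance, then its rescaled distance curve converges to theirs. For hashes compared by a squared Euclidean distance, the optimal constant in the same regime is exactly $2$. We attain it with an explicit modular hash over a larger alphabet, which lowers the bias from $\epsilon$ to $\epsilon^{\pi/2-o(1)}$.

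## 1. Introduction

Alice holds $\mathbf x_1\in\mathbb R^N$ and Bob holds $\mathbf x_2\in\mathbb R^N$. They want a third party, Charlie, to estimate $\|\mathbf x_1-\mathbf x_2\|$ when it is small, and to learn little about it when it is large. In the protocol of Jimenez and Raj [1], which builds on [2], each sends the hash $\lfloor A\mathbf x+U\rfloor \bmod k$. Here $k$ is even, $A$ has independent $\mathcal N(0,\pi/2)$ entries, and $U$ is a uniform dither. Charlie averages the Lee distances between components. For signals at distance $t$, the expected result is

$$\Psi_k(t)=\frac k4-\frac{2k}{\pi^2}\sum_{j\ge1}\frac{e^{-\pi^3(2j-1)^2t^2/k^2}}{(2j-1)^2}.$$

This curve is nearly the identity for small $t$ and nearly constant for large $t$. Proposition 1 and the Corollary of [1] give

$$|\Psi_k(t)-t|\le t\,e^{-k^2/(4\pi t^2)},\qquad \Psi_k(t)\ge\frac k4\left(1-e^{-\pi^3t^2/k^2}\right).\tag{1}$$

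We ask whether another hash can improve these exponents. Hashes compared by a Hamming distance are of particular interest, since they allow Charlie to be replaced by a secure Hamming distance computation [1, Section 4.1].

Up to scale, the same curve arises in the secure binary embeddings of Boufounos and Rane [3]. Boufounos, Rane and Mansour [4] design other curves by applying periodic functions to random projections, extending random Fourier features [5]. Schoenberg's theorem [6] implies that a bounded curve of this kind, valid in all dimensions, is analytic and so cannot be exactly linear on an interval. In a fixed dimension exact linearity is possible, and Gneiting [7] found the admissible slopes for correlation functions. We know of no earlier quantitative lower bound on the bias.

We show that, in high dimension, both exponents in (1) are asymptotically optimal for Hamming-type hashes. The hash need not be built from projections or from independent components. Positive definiteness alone cannot prove this, because squared Euclidean distances permit a bias exponent larger by a factor of exactly $\pi/2$.

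The proof writes the hash distance as a mixture of cuts. Small bias forces the cuts to resemble half-spaces, an idea due to Cheeger, Kleiner and Naor [8, 9], with a counterpart for graphs in Lee and Raghavendra [10]. To get the sharp constant we need this resemblance far from the boundary of a cut, where one side has exponentially small Gaussian measure. We therefore prove a stability lemma with relative error. Half-space testing with relative error is studied in [11]. As in Mossel and Neeman [12], we work with the inverse Gaussian distribution function of a smoothed indicator.

Section 2 states the lower bounds and Section 3 gives the improved protocol. Section 4 concludes, and the proofs are in the Appendix.

## 2. Limits of Distance Computation through Hashes

### 2.1 Hashing Schemes

**Definition.** A *scheme* consists of a random map $Q:\mathbb R^N\to\Sigma$, jointly measurable in the key and the signal, and a function $d$ on $\Sigma\times\Sigma$. The set $\Sigma$ is finite but arbitrarily large. The scheme is of

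- *Hamming type* if $d(a,b)=\|\iota(a)-\iota(b)\|_1$ for some $\iota:\Sigma\to\mathbb R^m$;
- *quadratic type* if $d(a,b)=\|\iota(a)-\iota(b)\|_2^2$ for some $\iota:\Sigma\to\mathbb R^m$.

An $\ell_1$ distance on $\Sigma$ is a nonnegative combination of cut distances $|1_B(a)-1_B(b)|$. Hence Hamming type implies quadratic type. The Mean Lee Distance of [1] is of Hamming type.

**Definition.** Let $f(\mathbf x_1,\mathbf x_2)=\mathbb E\,d(Q(\mathbf x_1),Q(\mathbf x_2))$. The *saturation level* $S$ is the upper limit of $f$ as $\|\mathbf x_1-\mathbf x_2\|\to\infty$. The scheme is

- *$(\epsilon,T)$-accurate* if $\big|f(\mathbf x_1,\mathbf x_2)-\|\mathbf x_1-\mathbf x_2\|\big|\le\epsilon T$ whenever $\|\mathbf x_1-\mathbf x_2\|\le T$;
- *$(\eta,D)$-flat* if $f(\mathbf x_1,\mathbf x_2)\ge(1-\eta)S$ whenever $\|\mathbf x_1-\mathbf x_2\|\ge D$.

Flatness is necessary for hiding large distances. If Charlie's views of any two pairs at distance at least $D$ are within total variation $\eta S/\max d$, then the scheme is $(\eta,D)$-flat.

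Write $K=\ln(1/\epsilon)$ and $K'=\ln(1/\eta)$. By (1), modular hashing has $S=k/4$ and achieves, in every dimension,

$$K=\frac4\pi\frac{S^2}{T^2},\qquad KK'=\frac{\pi^2}4\frac{D^2}{T^2}.\tag{2}$$

### 2.2 Optimality of Modular Hashing

The results concern sequences of schemes, along which all parameters may vary. Implied constants are absolute. We use two hypotheses.

**(A)** The schemes are $(\epsilon,T)$-accurate, $K\to\infty$, and $N/K\to\infty$.

**(B)** The schemes are $(\eta,D)$-flat, $K'\to\infty$, $N/K'\to\infty$, and $\ln K'=o(K)$.

**Theorem 1.** Schemes of Hamming type satisfying (A) have

$$K\le\frac4\pi\frac{S^2}{T^2}+O\left(\ln K+\sqrt{K^3/N}\right).$$

In particular $K\le(4/\pi+o(1))S^2/T^2$. If $N\ge K^3$, then $\epsilon\ge(T/S)^{O(1)}e^{-4S^2/(\pi T^2)}$.

The next result does not involve $S$. It bounds the gap between the distances that are reported faithfully and those that are hidden.

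**Theorem 2.** Schemes of Hamming type satisfying (A) and (B) have

$$KK'\le\left(\frac{\pi^2}4+o(1)\right)\frac{D^2}{T^2}.$$

By (2), both theorems are sharp. Moreover, only one limiting curve attains either bound.

**Theorem 3.** Consider schemes of Hamming type satisfying (A) for which $f=f(\|\mathbf x_1-\mathbf x_2\|)$. Suppose that $K\sim4S^2/(\pi T^2)$, or that (B) holds and $KK'\sim\pi^2D^2/(4T^2)$. Put $k=2T\sqrt{\pi K}$. Then $f(kt)/k\to\Psi_1(t)$ for every $t>0$.

For the larger class of quadratic schemes, both constants increase by the factor $\pi/2$.

**Theorem 4.** Schemes of quadratic type satisfying (A) have $K\le(2+o(1))S^2/T^2$. If (B) also holds, then $KK'\le(\pi^3/8+o(1))D^2/T^2$. Both constants are attained.

Some assumption on $N$ is needed. Draw the rows of $A$ uniformly from a sphere whose radius, of order $\sqrt N$, makes $\mathbb E|\langle a,\mathbf x\rangle|=\|\mathbf x\|$. A modulus of order $T\sqrt N$ then prevents wrap-around at distances up to $T$, and the bias is zero. This is the turning bands idea used in [7].

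## 3. Protocol with Smaller Bias

To attain Theorem 4 we give the rows of $A$ different variances, and Charlie measures squared chords of the circle $\mathbb Z_k$ in place of arcs. The variances come from a conformally mapped trapezoidal rule. Hale and Trefethen [13] use conformal maps to gain the same factor $\pi/2$ in another quadrature problem.

Fix $W\ge2$. For $j\ge1$ define $\sigma_j>0$, $\xi_j$ and $m_j$ by

$$\frac{W^2}2(\sigma_j+\tanh\sigma_j)=(2j-1)\pi,\qquad \xi_j=\frac{W\sinh\sigma_j}{\sqrt{\cosh\sigma_j}},\qquad m_j=\frac{\sqrt{8\pi\cosh\sigma_j}}{W\xi_j^2}.$$

Let $S_W=\sum_jm_j$ and $f_W(t)=\sum_jm_j(1-e^{-\xi_j^2t^2/2})$.

**Proposition 1.** There is an absolute constant $C$ such that

$$|f_W(t)-t|\le CW^4e^{-\pi W^2/4}\,t\qquad(0\le t\le1).$$

As $W\to\infty$, we have $S_W\sim W\sqrt{\pi/8}$ and $\xi_1\sim\pi/W$.

**Input:** The signals $\mathbf x_1,\mathbf x_2$, and public parameters $T,W,k,M$.

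**Output:** An estimate of $\|\mathbf x_1-\mathbf x_2\|$, valid when this distance is at most $T$.

**Protocol:**

1. Independently for $i=1,\dots,M$, Alice picks $j$ with probability $m_j/S_W$, draws row $i$ of $A$ from $\mathcal N\big(0,(k\xi_j/(2\pi T))^2I\big)$, and draws $u_i\sim\mathrm{Unif}(0,k)$. She shares $(A,U)$ with Bob in secret.
2. They send $\mathbf a=\lfloor A\mathbf x_1+U\rfloor\bmod k$ and $\mathbf b=\lfloor A\mathbf x_2+U\rfloor\bmod k$ to Charlie.
3. Charlie returns $\frac{TS_W}M\sum_i\left(1-\cos\frac{2\pi(a_i-b_i)}k\right)$.

With a fresh key, $\mathbf a$ is uniform and independent of $\mathbf a-\mathbf b \bmod k$, whose law depends only on the distance. So Charlie's view depends only on the distance, as in [1]. Each component contributes a value in $[0,2S]$, so the Hoeffding bound on $M$ in [1] is unchanged. The cost is a larger modulus, with $O(K+K')$ bits per component.

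## 4. Conclusions

In high dimension and for small bias, modular hashing with the Lee distance has the best exponents of any Hamming-type scheme. Squared Euclidean comparison improves the bias exponent by the factor $\pi/2$ and no more.

These results concern the expected hash distance. They do not cover a third party who applies an arbitrary nonlinear function to it. We have also not determined the polynomial factor in Theorem 1, or the optimal exponent when $N$ is proportional to $\ln(1/\epsilon)$.

## 5. Appendix – Proofs

We consider schemes of quadratic type satisfying (A), far enough along the sequence. Put $K'=0$ when (B) is not assumed, and set

$$n=\min\left(N,\lceil K+K'\rceil^3\right),\quad \kappa=6\sqrt{\frac{K+K'}n},\quad T'=\frac T{1+\kappa},\quad D'=\frac D{(1-\kappa)T'}.$$

Then $\kappa\to0$ and $\ln n=o(K)$. Let $Z,Z'$ be independent standard Gaussian vectors in $\mathbb R^n$, with law $\gamma$. Let $\zeta$ be a standard Gaussian scalar, with distribution function $\Phi$.

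### 5.1 Reduction to a Torus

Restrict the hash to $\mathbb R^n$, replace it by $x\mapsto Q(T'x/\mathbb E\|Z\|)$, and divide $d$ by $T'$. Then restrict it to $[0,L)^n$ and extend it periodically. Let $Y$ be uniform on the resulting torus, with law $dy$. Let $F(t)$ be the expected hash distance between $Y$ and $Y+tZ$.

The expected hash distance between $x$ and $y$ has the form $\|h(x)-h(y)\|^2$ for a bounded map $h$ into a Hilbert space. By Parseval's identity,

$$F(t)=\int(1-e^{-t^2\xi^2/2})\,\mu(d\xi),\qquad \mu=2\sum_{\boldsymbol\xi\ne0}\|\hat h(\boldsymbol\xi)\|^2\,\delta_{\|\boldsymbol\xi\|}.$$

The total mass $\|\mu\|=F(\infty)$ is the expected hash distance between two independent uniform points.

**Lemma 1.** For each scheme, $L$ can be chosen so large that:

- (a) $|F(t)-t|\le3\epsilon$ for $0\le t\le1$;
- (b) $F(\infty)\le(1+\epsilon e^{-K'})S/T'$;
- (c) under (B), $F(D')\ge(1-3\eta)F(\infty)$;
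- (d) in the setting of Theorem 3, $F(t)=f(T't)/T'+O(1+t/\sqrt n)$ for $t\le K$.

**Proof.** Since $d$ is bounded, the effect of periodization on $F(t)$ tends to zero as $L\to\infty$, uniformly for bounded $t$. Without periodization, the two original signals are at distance $T't\Lambda$, where $\Lambda=\|Z\|/\mathbb E\|Z\|$. Gaussian concentration gives

$$\mathbb P(|\Lambda-1|>\kappa)\le2e^{-9(K+K')}.$$

If $t\le1$ and $\Lambda\le1+\kappa$, then $f/T'$ is within $(1+\kappa)\epsilon$ of $t\Lambda$. Since $\sqrt f$ satisfies the triangle inequality, $f/T'=O(1+\Lambda^2)$ for all $\Lambda$. By Cauchy–Schwarz the remaining event contributes $o(\epsilon)$. This proves (a).

As $L\to\infty$, the upper limit of $F(\infty)$ is at most $S/T'$. Also $F(\infty)\ge F(1)\ge1/2$, so $S>0$ and (b) follows. Flatness and the concentration bound give $F(D')\ge(1-2\eta)S/T'$, which with (b) gives (c).

For (d), the triangle inequality gives $|f(a)-f(b)|\le2(|a-b|+T)$, and $\mathbb E|\Lambda-1|=O(n^{-1/2})$. $\square$

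Put $\tilde F(t)=F(\sqrt Kt)/\sqrt K$, and let $\tilde\mu$ be the measure that represents $\tilde F$ as $\mu$ represents $F$.

**Lemma 2.** For $t\ge K^{-1/2}$, we have $|\tilde F(t)-t|=O\big((1+t^2)e^{-2/(\pi t^2)}\big)$.

**Proof.** Let $G(z)=\int(1-e^{-z\xi^2/2})\,d\tilde\mu$. For $a\ge0$ and $\operatorname{Re}z\ge0$,

$$|1-e^{-az}|\le4(1+|z|)(1-e^{-a}).$$

Thus the analytic function $(G(z)-\sqrt z)/(1+z)$ is $O(1+G(1))$ on the right half-plane. By Lemma 1(a), its modulus is at most $e^{-K}$ on the slit $[0,1/K]$.

The map $z\mapsto\sqrt{z^2-K^{-2}}$ sends the slit half-plane onto the half-plane, and the slit to $[-i/K,i/K]$. The harmonic measure of the slit from a real point $z>1/K$ is therefore $\frac2\pi\arcsin\frac1{Kz}\ge\frac2{\pi Kz}$. The two-constants theorem gives

$$|G(z)-\sqrt z|\le C(1+G(1))(1+z)e^{-2/(\pi z)}.$$

By concavity, $G(z)\ge zG(1)$ for $z\le1$. Taking $z$ to be a small absolute constant shows that $G(1)=O(1)$. Now put $z=t^2$. $\square$

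### 5.2 The Geometry of the Cuts

For $0<\alpha<1$ and $B\subset\mathbb R^n$, define

$$Z_\alpha=(1-\alpha)Z'+\alpha Z,\qquad \delta(B)=\mathbb P\big(1_B(Z)=1_B(Z')\ne1_B(Z_\alpha)\big).$$

This probability is zero for half-spaces. The next lemma is a converse. The exponent $2$ on $p$ in its hypothesis is what leads to the sharp constant.

**Lemma 3.** Let $n$ be large, $e^{-n}\le\alpha\le n^{-4}$, and $p=\min(\gamma(B),1-\gamma(B))\ge e^{-n}$. If $\delta(B)\le\alpha^3p^2$, then some half-space $H$ satisfies $\gamma(B\triangle H)=O(\alpha n^3p)$.

**Proof.** Passing to the complement if necessary, assume $\gamma(B)=p$. Let $\mathcal B$ be the ball of radius $5\sqrt n$ about the origin. Then $\gamma(\mathcal B^c)\le e^{-8n}\le\alpha^2p$. Put $\psi(z)=\mathbb P(Z_\alpha\in B\mid Z=z)$.

*The function $\psi$ is nearly affine.* For $x,z\in\mathcal B$, the density of $(1-\alpha)Z'+\alpha z$ with respect to $\gamma$ at $x$ is

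$$(1-\alpha)^{-n}\exp\left(\frac{\|x\|^2}2-\frac{\|x-\alpha z\|^2}{2(1-\alpha)^2}\right)=1+\alpha\big(n-\|x\|^2+\langle x,z\rangle\big)+O(\alpha^2n^2).$$

By convexity, this random vector leaves $\mathcal B$ with probability at most $\gamma(\mathcal B^c)$. Integrating over $B\cap\mathcal B$ gives an affine function $a(z)=\langle b,z\rangle+q$ with

$$\psi(z)-p=\alpha a(z)+O(\alpha^2n^2p),\qquad a(z)=O(np)\qquad(z\in\mathcal B).\tag{3}$$

Let $\phi(z)=\mathbb P(1_B(Z_\alpha)\ne1_B(Z')\mid Z=z)$. Let $\delta(z)$ be the probability, given $Z=z$, of the event defining $\delta(B)$. With $s=2\cdot1_B-1$, we have the identity

$$s(z)(\psi(z)-p)=\phi(z)-2\delta(z).\tag{4}$$

*The affine function is not too small.* Form $Z_\alpha^*$ from the same $Z'$ and an independent copy of $Z$. Then

$$\mathbb P(1_B(Z_\alpha)\ne1_B(Z^*_\alpha))\le2\,\mathbb E\phi(Z).$$

These two Gaussian vectors have the same law and correlation $\cos\theta$, with $\theta\sim\sqrt2\alpha$. By (3), each lies in $B$ with probability $p'=p(1+O(\alpha n))$.

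We use subadditivity under rotation [14]. Chaining $j=\lceil\pi/(3\theta)\rceil$ rotations by $\theta$ produces a pair with correlation in $[0,1/2]$. By the Hermite expansion, $B$ separates that pair with probability at least $p'(1-p')$. Hence $2j\,\mathbb E\phi\ge p'(1-p')$, so $\mathbb E\phi\ge c\alpha p$ for an absolute $c>0$. Integrating (4) over $\mathcal B$ and using (3), we obtain

$$\|b\|+|q|\ge\mathbb E|a(Z)|\ge cp/2.\tag{5}$$

*Its sign describes $B$.* Let $\lambda=C\alpha n^2p$, with $C$ a large constant. If $z\in\mathcal B$ and $s(z)a(z)\le-\lambda$, then (3) and (4) force $\delta(z)\ge\alpha^2p$. By Markov's inequality such points have measure at most $\alpha p$. Thus, outside an exceptional set of measure at most $2\alpha p$ that contains $\mathcal B^c$,

$$\{a\ge\lambda\}\subset B\subset\{a>-\lambda\}.$$

Both $B$ and its complement contain nonexceptional points, so $|q|\le\lambda+5\sqrt n\|b\|$. With (5), this gives $\|b\|\ge c'p/\sqrt n$.

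The slab $\{|a|<\lambda\}$ therefore has width $O(\alpha n^{5/2})$ and is at distance $O(\sqrt n)$ from the origin. In that range $(\ln\Phi)'=O(\sqrt n)$. So the slab has measure $O(\alpha n^3)\gamma(H)$, where $H=\{a\ge\lambda\}$. Since $\gamma(H)\le2p$, the lemma follows. $\square$

For the rest of this subsection the scheme is of Hamming type. Decomposing $d$ into cuts and averaging over keys gives a finite measure $\nu$ on subsets $\Omega$ of the torus, such that we may take $h(y)=(1_\Omega(y))_\Omega\in L_2(\nu)$. We discard sets of volume $|\Omega|\in\{0,1\}$, which do not affect $F$.

On pairs $(\Omega,y)$, with the measure $\tau=\nu\otimes dy$, define

$$u=\mathbb P\left(y+Z/\sqrt2\in\Omega\right),\qquad v=\Phi^{-1}(u)/\sqrt2,\qquad \beta=\big|1-\|\nabla v\|^2\big|+|\Delta v|.$$

Derivatives are in $y$. For a half-space, $v$ would be the signed distance to the boundary and $\beta$ would vanish. With $p=\min(u,1-u)$, note that

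$$\int p\,d\tau\le2\int u(1-u)\,d\tau=F(1)=O(1).\tag{6}$$

**Lemma 4.** There is $r>0$ with $r^2=K/2-O(\ln n)$ such that the region $R=\{|v|<r\}$ satisfies

$$\int_R(\beta+\beta^2)\,d\tau\le n^{-9}.\tag{7}$$

Moreover, there are numbers $P_\Omega\ge0$, with $P=\int P_\Omega\,d\nu=O(1)$, such that for every $\Omega$ and every continuous $\chi:(-r,r)\to[-1,1]$,

$$\int_{|v|<r}\chi(v)\,dy=P_\Omega\int_{-r}^r\chi+O\left(r\int_{|v|<r}\beta\,dy\right).\tag{8}$$

**Proof.** Take $\alpha=n^{-C_0}$ and $r^2=K/2-3C_0\ln n$, for a large absolute constant $C_0$. On $R$ we have $p\ge\Phi(-\sqrt2r)\ge e^{-r^2}/n\ge e^{-n}$.

View $\Omega$ as a periodic subset of $\mathbb R^n$ and let $B=\sqrt2(\Omega-y)$, so that $u=\gamma(B)$. With $I=\Phi'(\sqrt2v)$, differentiation gives

$$\nabla v=\frac1I\int_Bz\,d\gamma,\qquad \Delta v=\frac{\sqrt2}I\int_B(\|z\|^2-n)\,d\gamma+2v\|\nabla v\|^2.$$

We have $1/I=O(1/p)$. Both integrals only change sign when $B$ is complemented, and every set $E$ satisfies

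$$\int_E(\|z\|^2+n)\,d\gamma=O\left(n\gamma(E)+ne^{-4n}\right).$$

Hence $\beta\le n^{O(1)}$ on $R$.

Call a point of $R$ *good* if $\delta(B)\le\alpha^3p^2$. At a good point, replace $B$ in the formulas by the half-space of Lemma 3. This changes $v$ by $O(\alpha n^3)$, changes $I$ by a factor $1+O(\alpha n^4)$, and changes both integrals by $O(\alpha n^4p)$. So $\beta\le\alpha n^{O(1)}$ at good points. These powers of $n$ do not depend on $C_0$.

The slack in the triangle inequality for a cut is twice the indicator that the middle point is separated from both ends. By Lemma 1(a),

$$\int\delta(B)\,d\tau=\tfrac12\big(F(\alpha)+F(1-\alpha)-F(1)\big)\le5\epsilon.$$

The points of $R$ that are not good thus have measure at most $5\epsilon\alpha^{-3}n^2e^{2r^2}\le\alpha$. For large $C_0$ we conclude that

$$\int_R(\beta+\beta^2)\,d\tau\le n^{-10}(1+\tau(R)).\tag{9}$$

Fix a continuous probability density $\chi_0$ supported in $[-1,1]$, and put $P_\Omega=\int\chi_0(v)\,dy$. By (6), $P=O(1)$. For $\chi$ compactly supported in $(-r,r)$, let $\varphi$ be the primitive of $\chi-(\int\chi)\chi_0$ that vanishes outside $(-r,r)$. Both $\varphi$ and $\varphi'$ are $O(r)$. The divergence theorem on the torus gives

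$$\int\left(\varphi'(v)\|\nabla v\|^2+\varphi(v)\Delta v\right)dy=0.$$

This implies (8), and dominated convergence removes the support condition.

Finally, take $\chi=1$ in (8), integrate in $\nu$, and use (9). Since $\tau(R)$ is finite and $r^2=o(n)$, we get $\tau(R)=O(r)$. Then (9) gives (7). $\square$

**Proof of Theorem 1.** We first bound $P$ from below. By Parseval's identity, $\int\|\nabla u\|^2d\tau=F'(1)/2$. Also

$$\|\nabla u\|^2=\pi^{-1}e^{-2v^2}\|\nabla v\|^2.$$

By (7) and (8), its integral over $R$ is at most $P/\sqrt{2\pi}+O(n^{-8})$. Outside $R$ we have $p\le e^{-r^2}$. Hölder's inequality gives $\|\nabla u\|^2=O(p^{3/2})$, so by (6) that part contributes $O(e^{-r^2/2})$.

The function $z\mapsto F(\sqrt z)$ is concave. By Lemma 2 and $\ln n=o(K)$,

$$F'(1)\ge2n\left(F\left(\sqrt{1+1/n}\right)-F(1)\right)=1-O(1/n).$$

Therefore $P\ge\sqrt{\pi/2}-O(1/n)$.

Next, $|\Omega|=\int\Phi(\sqrt2v)\,dy$ and $1-|\Omega|=\int\Phi(-\sqrt2v)\,dy$. Restrict both integrals to $|v|<r$ and apply (8), noting that $\int_{-r}^r\Phi(\pm\sqrt2s)\,ds=r$. This yields

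$$F(\infty)=\int2|\Omega|(1-|\Omega|)\,d\nu\ge\int\min(|\Omega|,1-|\Omega|)\,d\nu\ge Pr-O(n^{-8}).$$

By Lemma 1(b),

$$\frac{4S^2}{\pi T^2}\ge2r^2(1-O(\kappa))=K-O(\ln n+\kappa K).$$

Here $K'=0$, so $\ln n=O(\ln K)$ and $\kappa K=O(1+\sqrt{K^3/N})$. This is the main bound. It implies $\ln K=O(\ln(S/T))$, which gives the last assertion. $\square$

### 5.3 The Limiting Curve

We return to schemes of quadratic type. Define

$$w(s)=\int(1-\cos s\xi)\,d\mu,\qquad \tilde w(s)=w(\sqrt Ks)/\sqrt K.$$

The measures $\frac{\xi^2}{1+\xi^2}\tilde\mu$ have mass $O(\tilde F(1))$, and their mass on $[1/t,\infty)$ is $O(\tilde F(t))$. By Lemma 2 they are bounded and tight. So every subsequence has a further subsequence on which they converge weakly, say to $\rho/(1+\xi^2)$ on $[0,\infty)$.

It suffices to prove the remaining asymptotic claims along such subsequences. Along one of them,

$$\tilde w(s)\to w_*(s)=\int\frac{1-\cos s\xi}{\xi^2}\,d\rho,\qquad \tilde F(t)\to\mathbb E\,w_*(t\zeta).$$

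The function $w_*$ is even, continuous and $O(1+s^2)$.

**Lemma 5.** We have $w_*(s)=\sqrt{\pi/2}\,s$ on $[0,\ell]$, where $\ell=2/\sqrt\pi$ for quadratic type and $\ell=\sqrt2$ for Hamming type.

**Proof.** Put $\ell_0=2/\sqrt\pi$ and $q(s)=w_*(s)-\sqrt{\pi/2}\,s$. Lemma 2, with $z=1/(2t^2)$, gives

$$\int_0^\infty q(s)e^{-zs^2}ds=O(e^{-z\ell_0^2})\qquad(z\to+\infty).$$

The integral over $s>\ell_0$ obeys the same bound. So the entire function

$$J(z)=\int_0^{\ell_0}q(s)e^{z(\ell_0^2-s^2)}ds$$

is bounded on the positive axis. It is also bounded on the closed left half-plane, and it has exponential type. The Phragmén–Lindelöf principle in the two remaining quadrants shows that $J$ is bounded, hence constant. Letting $z\to-\infty$ gives $J=0$. By uniqueness of Laplace transforms, $q=0$ on $[0,\ell_0]$.

For Hamming type we extend the interval using the wave equation. Fix a smooth $\Theta:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. For $0\le s\le r-1$, put

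$$g_s=\tfrac12\big(\Theta(v+s)+\Theta(v-s)\big).$$

Then $\partial_sg_s=0$ at $s=0$, and

$$(\partial_s^2-\Delta)g_s=\tfrac12\sum_\pm\left[\Theta''(v\pm s)(1-\|\nabla v\|^2)-\Theta'(v\pm s)\Delta v\right]=O(\beta1_R).$$

Let $C_s=\cos(s\sqrt{-\Delta})$, a contraction on $L_2(\tau)$. We have three estimates in that space.

1. Duhamel's formula and (7) give $\|g_s-C_sg_0\|=O(s^2n^{-9/2})=o(1)$.
2. We have $g_0=O(u)$ and $1-g_0=O(1-u)$. Hence $\|g_0-1_\Omega\|^2=O(\int|u-1_\Omega|\,d\tau)=O(F(1/\sqrt2))=O(1)$.
3. As a function of $v$, $(g_0-g_s)^2$ equals $1/4$ for $1\le|v|\le s-1$ and vanishes for $|v|\ge s+1$. By (8), $\|g_0-g_s\|^2=Ps/2+O(1)$.

Combining them,

$$w(s)-\tfrac14w(2s)=\tfrac12\int(1-\cos s\xi)^2d\mu=\|(1-C_s)1_\Omega\|^2=\tfrac12Ps+O(\sqrt r).$$

Rescale, and pass to a subsequence on which $P\to P_*$. Since $r/\sqrt K\to1/\sqrt2$,

$$w_*(s)-\tfrac14w_*(2s)=\tfrac12P_*s\qquad(0\le s<1/\sqrt2).$$

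For small $s$, the first part of the proof gives $P_*=\sqrt{\pi/2}$. It also determines $w_*(s)$ throughout this range, because $1/\sqrt2<\ell_0$. Solving for $w_*(2s)$ proves linearity on $[0,\sqrt2]$. $\square$

Put $\omega=\pi/\ell$. Call $\rho$ *triangular* if it is supported on the odd multiples of $\omega$. In that case $w_*$ is even and $2\ell$-periodic, so

$$w_*(s)=\sqrt{\pi/2}\,\operatorname{dist}(s,2\ell\mathbb Z).$$

The first Fourier coefficient of this triangle wave is nonzero, so $\rho(\{\omega\})>0$.

**Lemma 6.** If $\int\xi^{-2}d\rho\le w_*(\ell)/2$, or if $\rho([0,\omega))=0$, then $\rho$ is triangular.

**Proof.** In the first case, $\int(1+\cos\ell\xi)\xi^{-2}d\rho\le0$, which proves the claim.

The second case uses a classical test function for band-limited extremal problems (see Logan [15]). Direct integration gives

$$\omega\int_0^\ell\sin(\omega s)(1-\cos s\xi)\,ds-(1-\cos\ell\xi)=\frac{\xi^2(1+\cos\ell\xi)}{\xi^2-\omega^2}.$$

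Divide by $\xi^2$ and integrate against $\rho$. The left side becomes $\omega\int_0^\ell\sin(\omega s)w_*(s)\,ds-w_*(\ell)$, which is zero by Lemma 5. On $[\omega,\infty)$ the right side is nonnegative and vanishes only at odd multiples of $\omega$. $\square$

**Proof of Theorem 2 and of the bounds in Theorem 4.** We have

$$\|\tilde\mu\|\ge\tilde w(\ell)/2\to\ell\sqrt{\pi/8}.$$

With $\ell=2/\sqrt\pi$, Lemma 1(b) gives $K\le(2+o(1))S^2/T^2$.

Now assume (B), and pass to a subsequence on which $\sqrt{2KK'}/D'\to\lambda\in[0,\infty]$. Lemma 1(c) says that

$$\int e^{-D'^2\xi^2/(2K)}d\tilde\mu\le3e^{-K'}\|\tilde\mu\|.$$

For $0<\lambda'<\lambda$ it follows that $\tilde\mu([0,\lambda'])=o(\|\tilde\mu\|)$. By Lemma 2, $\tilde\mu((\lambda',\infty))$ stays bounded. Hence $\tilde\mu([0,\lambda'])\to0$, and $\rho([0,\lambda))=0$.

If $\lambda\ge\omega$, Lemma 6 shows that $\rho$ is triangular and so has an atom at $\omega$. Therefore $\lambda\le\omega$ in all cases. Since $D'\sim D/T$,

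$$KK'\le\left(\frac{\pi^2}{2\ell^2}+o(1)\right)\frac{D^2}{T^2}.$$

The two values of $\ell$ give $\pi^2/4$ and $\pi^3/8$. $\square$

**Proof of Theorem 3.** Here $\ell=\sqrt2$. Under the first hypothesis, lower semicontinuity and Lemma 1(b) give

$$\int\xi^{-2}d\rho\le\liminf\|\tilde\mu\|\le\sqrt\pi/2=w_*(\ell)/2.$$

Under the second, $\lambda=\omega$ in the preceding proof. In both cases $\rho$ is triangular by Lemma 6. The Fourier series of the triangle wave then gives

$$\tilde F(t)\to\mathbb E\operatorname{dist}\left(\sqrt{\pi/2}\,t\zeta,\ 2\sqrt\pi\,\mathbb Z\right)=\Psi_{2\sqrt\pi}(t).$$

The convergence is locally uniform because $\tilde F$ is monotone. Lemma 1(d) and the identity $\Psi_a(at)=a\Psi_1(t)$ finish the proof. $\square$

### 5.4 The Construction

**Proof of Proposition 1.** Fix $0<t\le1$. On the strip $|\operatorname{Im}\sigma|<\pi/2$ define

$$\vartheta(\sigma)=\frac{W^2}2(\sigma+\tanh\sigma),\qquad \xi(\sigma)=\frac{W\sinh\sigma}{\sqrt{\cosh\sigma}},\qquad g=\frac t{\sqrt{2\pi}}\,\xi'e^{-t^2\xi^2/2}.$$

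We have

$$\xi^2=W^2(\cosh\sigma-\operatorname{sech}\sigma),\qquad \xi'=\tfrac W2\sqrt{\cosh\sigma}\,(1+\operatorname{sech}^2\sigma)=\frac{\vartheta'\sqrt{\cosh\sigma}}W.$$

Thus $\int_{\mathbb R}g=1$, and $f_W'(t)$ is the sum of $2\pi g/\vartheta'$ over the points $\pm\sigma_j$. These points are the only poles of $g/(1+e^{-i\vartheta})$ in the strip, because $\operatorname{Im}\vartheta$ has the sign of $\operatorname{Im}\sigma$. The residues are $g/(i\vartheta')$.

Choose $\theta\in(0,\pi/2)$ with $\cos\theta=W^{-2}$. Integrate around rectangles with horizontal sides $\operatorname{Im}\sigma=\pm\theta$, whose vertical sides pass through real points where $\vartheta\in2\pi\mathbb Z$. On distant vertical sides $|1+e^{-i\vartheta}|\ge1$ and $g$ tends to zero. On the lower side use $(1+e^{-i\vartheta})^{-1}=1-(1+e^{i\vartheta})^{-1}$. The residue theorem and conjugation symmetry give

$$f_W'(t)-1=-2\operatorname{Re}\int_{\operatorname{Im}\sigma=\theta}\frac{g}{1+e^{-i\vartheta}}\,d\sigma.$$

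At $\sigma=s+i\theta$ we have $|\cosh\sigma|^2=\cosh^2s-\sin^2\theta$, and

$$-\frac{t^2}2\operatorname{Re}\xi^2-\operatorname{Im}\vartheta=\frac{W^2}2\left[-\theta-t^2\cos\theta\cosh s+\cos\theta\,\frac{t^2\cosh s-\sin\theta}{\cosh^2s-\sin^2\theta}\right].$$

The last fraction is at most $1$ because $t\le1$. Also $\theta\ge\pi/2-2W^{-2}$. So the expression is at most

$$-\frac{\pi W^2}4+\frac32-\frac{t^2}2\cosh s.$$

On the same line, $|\xi'|\le W^4\sqrt{\cosh s}$ and $|1+e^{-i\vartheta}|\ge\frac12e^{\operatorname{Im}\vartheta}$. Since

$$t\int_{\mathbb R}\sqrt{\cosh s}\;e^{-(t^2/2)\cosh s}\,ds\le2t\int_0^\infty e^{s/2}e^{-t^2e^s/4}ds\le4\sqrt\pi,$$

we obtain $|f_W'(t)-1|=O(W^4e^{-\pi W^2/4})$. Integration in $t$ proves the first claim.

For the second, write

$$m_j=\frac{\sqrt{8\pi}\,W}{\pi^2(2j-1)^2}\cdot\frac{(\sigma_j+\tanh\sigma_j)^2\cosh^{3/2}\sigma_j}{4\sinh^2\sigma_j}.$$

The last factor is bounded and tends to $1$ as $\sigma_j\to0$. For fixed $j$ we have $\sigma_j\sim(2j-1)\pi/W^2$. This gives $\xi_1\sim\pi/W$, and dominated convergence gives $S_W\sim W\sqrt{\pi/8}$. $\square$

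**Proof of attainment in Theorem 4.** The protocol of Section 3 is of quadratic type. Its saturation level is $S=TS_W$, since the hash difference tends to the uniform law as the distance grows.

Given a row $a$ of $A$, the difference of the two rounded values lies on the two integers adjacent to $\langle a,\mathbf x_1-\mathbf x_2\rangle$ and has that number as its mean. Rounding therefore replaces the cosine by its linear interpolant, with error at most $(2\pi/k)^2/8$. Averaging over $a$ gives

$$\big|f(\mathbf x_1,\mathbf x_2)-Tf_W(\|\mathbf x_1-\mathbf x_2\|/T)\big|\le5S/k^2.$$

Put $\epsilon=2CW^4e^{-\pi W^2/4}$ and $\eta=2e^{-\xi_1^2D^2/(2T^2)}$, and take $k^2\ge10\max(S_W/\epsilon,1/\eta)$. By Proposition 1 the scheme is $(\epsilon,T)$-accurate. Since $\xi_j\ge\xi_1$, it is also $(\eta,D)$-flat. Both properties hold in every dimension. As $W\to\infty$ and $D/(WT)\to\infty$,

$$K\sim\frac{\pi W^2}4\sim\frac{2S^2}{T^2},\qquad KK'\sim\frac{\pi W^2}4\cdot\frac{\pi^2D^2}{2W^2T^2}=\frac{\pi^3}8\frac{D^2}{T^2}.\qquad\square$$
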